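# Integrated ball metrics without continuity: uniform regularity and optimal exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated ball metric $d^{\epsilon,p}$ of Helander et al. averages a pseudometric $d$ over windows of radius $\epsilon$. Its known continuity properties are qualitative and, for the Hausdorff and Fréchet distances, concern continuous functions only. We show that no regularity is needed for the Hausdorff distance, or for any pseudometric it dominates. For uniformly bounded Borel maps from a compact subset of $\mathbb R^k$ into $\mathbb R^m$, the quantity $d^{\epsilon,p}$ is uniformly Hölder continuous, both in $\log\epsilon$ and in the graphs, with exponent $1/\max\{p,k+m\}$. For intervals and cubic windows this exponent is optimal, even among continuous functions. On general compact spaces we give a necessary and sufficient condition for continuity in $\epsilon$. The Fréchet distance admits no such uniform estimate. For functions of bounded $\beta$-variation its optimal exponent is $1/\max\{p,\beta\}$.

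*Keywords:* Fréchet distance, Functional data analysis, Hausdorff distance, Hölder continuity, Parallel sets.

## 1. Introduction

Functional observations often differ mainly in the position and form of a few features, such as peaks and jumps. The Hausdorff and Fréchet distances between graphs respond to these features, but each reports only the worst mismatch. Several averaged and localized variants have therefore been proposed.

Baddeley [1] introduced an $L_p$ version of the Hausdorff metric. Baudrier et al. [2] compared binary images by a Hausdorff distance computed in a sliding window. For the Fréchet distance, averaging tends to destroy the triangle inequality. See Buchin [3], and Liu and Williams [8], who recover it up to an additive offset.

Helander et al. [5] obtained a true pseudometric $d^{\epsilon,p}$ from any pseudometric $d$. They restrict two functions to a ball of radius $\epsilon$, compare the restrictions by $d$, and take the $L_p$ norm over the centre. Their main result, [5, Theorem 1], gives conditions under which $d^{\epsilon,p}$ is continuous for the supremum distance, is continuous in $\epsilon$, and interpolates between $d$ and the $L_p$ distance. They use the *profile* $\epsilon\mapsto d^{\epsilon,p}(f,g)$ to detect outliers.

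That theorem gives no modulus of continuity for the profile, so it does not say how finely $\epsilon$ must be sampled. It also requires every restricted graph to move continuously with the radius. For the Hausdorff and Fréchet distances this excludes jumps, which occur in two of the four simulated models of [5].

We address both points. Let $f,g:[0,1]\to\mathbb R^m$ be arbitrary Borel functions bounded by one, and put $\alpha=1/\max\{p,m+1\}$ with $p<\infty$. For $0<\epsilon\le1$ and $h>0$ we prove
$$
\big|d_H^{\epsilon+h,p}(f,g)-d_H^{\epsilon,p}(f,g)\big|\le C\Big(\frac h\epsilon\Big)^{\alpha},
\qquad
\epsilon^{1/p}d_H(f,g)\le d_H^{\epsilon,p}(f,g)\le C\Big(\frac{d_H(f,g)}\epsilon\Big)^{\alpha}.
$$
The constant does not depend on the functions, and there is no logarithmic loss at $p=m+1$. In neither estimate can $\alpha$ be increased. To our knowledge, both upper bounds are new even for continuous functions.

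For a motivating example, take two unit step functions whose jumps are $h$ apart. A window ending between the jumps sees Hausdorff distance one, but the centres of such windows have measure at most $2h$. A general function may oscillate everywhere. Still, at a given resolution its graph occupies boundedly many cells, and each cell is gained or lost only for centres in a thin shell.

Three classical tools enter the proofs. Shells are measured by Kneser's inequality for parallel sets [7, 10]; Chazal, Cohen-Steiner and Mérigot [4] used related shell estimates to prove stability of boundary measures. The critical exponent is reached by counting holes in the complement of the graph, as in a Whitney decomposition [11]. For the Fréchet distance we use the averaged moduli of Sendov and Popov [9].

Section 2 contains the general results and an error bound for discretizations. Section 3 treats the Hausdorff and Fréchet distances, and Section 4 proves that the exponents are optimal. Remaining questions are collected in Section 5.

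## 2. Integrated ball metric for bounded functions

Let $(\mathcal X,d_{\mathcal X})$ and $(\mathcal V,d_{\mathcal V})$ be metric spaces, and let $\mu$ be a completed Borel probability measure on $\mathcal X$. Throughout, $1\le p<\infty$, and $\|\cdot\|_p$ is the norm of $L_p(\mu)$.

Fix $q\in[1,\infty]$ and give $\mathcal X\times\mathcal V$ the metric $\rho$ equal to the $\ell_q$ norm of $(d_{\mathcal X},d_{\mathcal V})$. Thus
$$\max\{d_{\mathcal X},d_{\mathcal V}\}\le\rho\le d_{\mathcal X}+d_{\mathcal V}.$$
The associated Hausdorff pseudometric on nonempty sets is $d_H$.

Let $\mathcal F$ be a family of bounded Borel maps $\mathcal X\to\mathcal V$. For $f\in\mathcal F$ put $C_f(x)=(x,f(x))$, and identify $f$ with its graph $G_f=C_f(\mathcal X)$. The part of the graph above the closed ball $B(t,\epsilon)\subset\mathcal X$ is $f_{(t,\epsilon)}=C_f(B(t,\epsilon))$.

### 2.1. Definitions

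**Definition 2.1** (Integrated ball metric [5]). For a pseudometric $d$ on the restricted graphs, let
$$
d^{\epsilon,p}(f,g)=\Big(\int_{\mathcal X}d\big(f_{(t,\epsilon)},g_{(t,\epsilon)}\big)^p\,d\mu(t)\Big)^{1/p}.
$$

This is a pseudometric by Minkowski's inequality. For abstract $d$ we assume, as in [5], that the integrands are measurable. In the concrete cases we verify this.

**Definition 2.2** (Shells and regular radii). For nonempty $A\subset\mathcal X$ and $0<u\le u'$, let
$$
S(A;u,u')=\{t\in\mathcal X:u\le\operatorname{dist}(t,A)\le u'\},\qquad \theta(u,u')=\sup_A\mu\big(S(A;u,u')\big).
$$
A radius $\epsilon>0$ is *regular* if $\theta(\epsilon,\epsilon)=0$.

When $\mathcal X\times\mathcal V$ is compact, let $R$ be its diameter. Let $N(r)$ be the least number of sets of diameter at most $r$ that cover it, and put
$$
\Omega_p(w)=\Big(\int_0^R p\,r^{p-1}\min\{1,wN(r)\}\,dr\Big)^{1/p}.
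$$
By dominated convergence, $\Omega_p(w)\to0$ as $w\to0$. Neither $\theta$ nor $\Omega_p$ depends on the functions being compared.

### 2.2. General properties

**Assumptions.**

- **(A2)** $d(f_{(t,\epsilon)},g_{(t,\epsilon)})\le K\sup_x d_{\mathcal V}(f(x),g(x))$ for all $f,g,t,\epsilon$.
- **(A3′)** For all $f,g$, and for $\mu$-almost every $t$, $d(f_{(t,u)},g_{(t,u)})\to d_{\mathcal V}(f(t),g(t))$ as $u\to0$.
- **(A4′)** At the given $\epsilon$, for every $f$ and for $\mu$-almost every $t$, $d(f_{(t,u)},f_{(t,\epsilon)})\to0$ as $u\to\epsilon$.
- **(H)** The spaces $\mathcal X$ and $\mathcal V$ are compact, $\mathcal F$ consists of *all* Borel maps, and $d$ is a pseudometric on the nonempty subsets of $\mathcal X\times\mathcal V$ with $d\le Kd_H$.
- **(E)** The spaces $\mathcal X\subset\mathbb R^k$ and $\mathcal V\subset\mathbb R^m$ have metrics given by norms, and $\mu$ has a bounded density with respect to Lebesgue measure $\lambda$.

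Assumption (A2) is taken from [5]. Assumptions (A3′) and (A4′) relax (A3) and (A4) of that paper, where the limits are required for every $t$. This relaxation is elementary. We include it so that Theorem 1 contains parts (i)–(iv) of [5, Theorem 1] for $p<\infty$.

The new content lies in the statements under (H), which places no continuity condition on the functions. Besides $d_H$, it covers the Gromov–Hausdorff distance and Baddeley-type distances $\|\operatorname{dist}(\cdot,E)-\operatorname{dist}(\cdot,E')\|_{L_r(\nu)}$ for finite measures $\nu$.

Write $F_f(t)=\overline{G_f}\cap(\{t\}\times\mathcal V)$ for the fibre of the closed graph.

**Theorem 1.** *Let $f,g\in\mathcal F$ and $\epsilon>0$.*

*(i) Under (A2), $d^{\epsilon,p}(f,g)\le K\sup_xd_{\mathcal V}(f(x),g(x))$. Under (H), for every $\delta>d_H(f,g)$,*
$$d^{\epsilon,p}(f,g)\le K\delta+2K\,\Omega_p\big(\theta(\epsilon,\epsilon+\delta)\big).$$

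*(ii) If $\epsilon\ge\operatorname{diam}\mathcal X$, then $d^{\epsilon,p}(f,g)=d(f,g)$. Under (H), for every $\epsilon$,*
$$d_H^{\epsilon,p}(f,g)\ge\inf_x\mu(B(x,\epsilon))^{1/p}\,d_H(f,g).$$

*(iii) Under (A2) and (A3′), $d^{u,p}(f,g)\to\|d_{\mathcal V}(f,g)\|_p$ as $u\to0$. Under (H) the limit always exists, and*
$$\lim_{u\to0}d^{u,p}(f,g)=\|d(F_f,F_g)\|_p.$$
*For $d=d_H$, this limit equals $\|d_{\mathcal V}(f,g)\|_p$ for all $\mu$-a.e. continuous $g$ if and only if $f$ is $\mu$-a.e. continuous.*

*(iv) Under (A2) and (A4′), the profile is continuous at $\epsilon$. Under (H), for every $h>0$,*
$$\big|d^{\epsilon+h,p}(f,g)-d^{\epsilon,p}(f,g)\big|\le2K\,\Omega_p\big(\theta(\epsilon,\epsilon+h)\big).$$

*(v) Under (H), the profiles of all pairs in $\mathcal F$ are equicontinuous at every regular radius. Conversely, if $\epsilon$ is not regular and $\mathcal V$ has at least two points, some $d_H$-profile is discontinuous at $\epsilon$.*

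In Euclidean spaces we obtain explicit rates.

**Theorem 2.** *Assume (H) and (E), and let $\alpha=1/\max\{p,k+m\}$. There is a constant $C$, depending only on the spaces, $q$, $\mu$ and $K$, such that for all $f,g\in\mathcal F$, all $0<\epsilon\le\operatorname{diam}\mathcal X$ and all $h>0$,*
$$\big|d^{\epsilon+h,p}(f,g)-d^{\epsilon,p}(f,g)\big|\le C\,(h/\epsilon)^{\alpha},\tag{2.1}$$
$$d^{\epsilon,p}(f,g)\le C\,\big(d_H(f,g)/\epsilon\big)^{\alpha}.\tag{2.2}$$

By the triangle inequality, (2.2) makes $d^{\epsilon,p}$ uniformly Hölder continuous in both arguments with respect to $d_H$. This distance is at most the supremum distance used in [5], and it can be much smaller.

*Remark 2.1.* The restriction $p<\infty$ is needed even under the assumptions of [5]. Take a continuous $\psi:\mathbb R\to[0,1]$ supported in $[1,3]$, with $\psi(2)=1$. For $I=[a,b]\subset[0,1]$ with midpoint $c_I$, let $w(I)=1+\psi(a/(b-a))$, and let $w(I)=1$ if $a=b$. On continuous real functions,
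$$d(f|_I,g|_J)=|w(I)f(c_I)-w(J)g(c_J)|$$
satisfies (A2), and it satisfies the limits in (A3′) and (A4′) at every $t$. For $f\equiv1$ and $g\equiv0$, the centre $t=5\epsilon$ gives $d^{\epsilon,\infty}(f,g)=2$ whenever $\epsilon\le1/6$. The supremum distance is $1$. Thus the case $p=\infty$ of [5, Theorem 1(iii)] requires an additional uniformity hypothesis.

*Proof of Theorem 1.*

**Step 1: Preliminaries.** The first claims of (i) and (ii) follow from the definition. The triangle inequality gives
$$
\big|d(f_{(t,u)},g_{(t,u)})-d(f_{(t,u')},g_{(t,u')})\big|\le d(f_{(t,u)},f_{(t,u')})+d(g_{(t,u)},g_{(t,u')}).\tag{2.3}
$$
As in [5], dominated convergence yields the first claim of (iii) and, with (2.3), the first claim of (iv).

Assume (H) from now on. For open $U\subset\mathcal X\times\mathcal V$, the set $\{t:f_{(t,u)}\cap U\ne\emptyset\}$ is the projection of the Borel set $\{(t,x):d_{\mathcal X}(t,x)\le u,\ C_f(x)\in U\}$. It is analytic and hence $\mu$-measurable. Such hitting conditions generate the Borel $\sigma$-field of the space of nonempty compact sets; see [6] for both facts. Hence $t\mapsto\overline{f_{(t,u)}}$ is measurable. Since $d$ is $d_H$-continuous and unaffected by closures, all integrands below are measurable.

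**Step 2: Enlarging a window.** For $u<u'$ put $\Delta_f(t;u,u')=d_H(f_{(t,u)},f_{(t,u')})$. We claim that
$$\|\Delta_f(\cdot\,;u,u')\|_p\le\Omega_p(\theta(u,u')).\tag{2.4}$$

If $\Delta_f(t;u,u')>r$, there is $x\in B(t,u')$ with $\operatorname{dist}(C_f(x),f_{(t,u)})>r$. Let $Q$ be any set of diameter at most $r$ containing $C_f(x)$. Then $A_Q=C_f^{-1}(Q)$ meets $B(t,u')$ and misses $B(t,u)$, so
$$t\in S(A_Q;u,u').\tag{2.5}$$
A cover by $N(r)$ such sets gives $\mu(\Delta_f>r)\le\min\{1,N(r)\theta(u,u')\}$. Integrating against $pr^{p-1}dr$ proves (2.4). With (2.3), this proves (iv).

**Step 3: Statements (i) and (ii).** Let $\delta>d_H(f,g)$. Each point of $f_{(t,\epsilon)}$ is within $\delta$ of a point of $G_g$, and that point belongs to $g_{(t,\epsilon+\delta)}$. By symmetry,
$$
d_H(f_{(t,\epsilon)},g_{(t,\epsilon)})\le\delta+\Delta_f(t;\epsilon,\epsilon+\delta)+\Delta_g(t;\epsilon,\epsilon+\delta).\tag{2.6}
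$$
Now (2.4) gives (i).

For every $x$ and every $t\in B(x,\epsilon)$ we have $d_H(f_{(t,\epsilon)},g_{(t,\epsilon)})\ge\operatorname{dist}(C_f(x),G_g)$. Integrate over these $t$, take the supremum over $x$, and exchange $f$ and $g$. This proves (ii).

**Step 4: Statement (iii).** As $u\downarrow0$, the compact sets $\overline{f_{(t,u)}}$ decrease to $F_f(t)$, so they converge to it in $d_H$. Bounded convergence gives the formula for the limit.

Since $\mathcal V$ is compact, $f$ is continuous at $t$ exactly when $F_f(t)=\{C_f(t)\}$. This proves sufficiency in the last assertion.

For necessity, take $g\equiv v$. Then
$$d_H(F_f(t),F_g(t))=\max\{d_{\mathcal V}(w,v):(t,w)\in F_f(t)\}\ge d_{\mathcal V}(f(t),v).$$
Equality of the $L_p$ norms forces equality for almost every $t$. Both sides are continuous in $v$, and $\mathcal V$ is separable. Hence, for almost every $t$, equality holds for all $v$. The choice $v=f(t)$ gives $F_f(t)=\{C_f(t)\}$.

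**Step 5: Statement (v).** Let $\epsilon$ be regular. By (iv), it suffices to show that $\theta(\epsilon-h,\epsilon+h)\to0$ as $h\to0$. Otherwise there are closed sets $A_n$ and numbers $h_n\to0$ with $\mu(S(A_n;\epsilon-h_n,\epsilon+h_n))\ge c>0$. Along a subsequence, $A_n$ converges in Hausdorff distance to a compact set $A$, and the distance functions converge uniformly. Therefore $\mu(S(A;\epsilon-\eta,\epsilon+\eta))\ge c$ for every small $\eta>0$. Letting $\eta\downarrow0$ contradicts regularity.

If $\epsilon$ is not regular, choose a closed $A$ with $\mu(S(A;\epsilon,\epsilon))>0$ and points $v_0\ne v_1$ in $\mathcal V$. Let $g\equiv v_0$, and let $f$ equal $v_1$ on $A$ and $v_0$ elsewhere. Then
$$d_H^{u,p}(f,g)=d_{\mathcal V}(v_0,v_1)\,\mu\{t:\operatorname{dist}(t,A)\le u\}^{1/p},$$
which jumps at $u=\epsilon$. ∎

*Proof of Theorem 2.* Put $s=k+m$ and $\Delta(t)=\Delta_f(t;\epsilon,\epsilon+h)$. Here $\rho$ comes from a norm on $\mathbb R^s$. We shall prove
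$$\int_{\mathcal X}\Delta^s\,d\mu\le C\,h/\epsilon.\tag{2.7}$$
The covering bound (2.4) alone would lose a logarithm. Since $\Delta\le R$, we may assume $h\le\epsilon$.

**Step 1: The measure of a shell.** For nonempty bounded $A\subset\mathbb R^k$, let $U(u)=\{t\in\mathbb R^k:\operatorname{dist}(t,A)<u\}$. We need the following case of Kneser's inequality:
$$\lambda(U(u'))\le(u'/u)^k\lambda(U(u)),\qquad 0<u\le u'.$$
We recall the argument, which works for every norm.

Suppose first that $A$ is finite. Assign each $t$ to its nearest point $a_i\in A$, choosing the least index in case of a tie. If $t$ is assigned to $a_i$ and $t'=a_i+\gamma(t-a_i)$ with $0<\gamma\le1$, then
$$\|t'-a_j\|\ge\|t-a_j\|-(1-\gamma)\|t-a_i\|\ge\|t'-a_i\|,$$
and the last inequality is strict for $j<i$. So $t'$ is also assigned to $a_i$. The contraction towards $a_i$ with ratio $u/u'$ therefore maps the $i$th part of $U(u')$ into the $i$th part of $U(u)$. Summing the volumes proves the inequality. For general $A$, pass to the limit along increasing finite subsets with dense union.

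Now take $u=\epsilon$ and let $u'\downarrow\epsilon+h$. For nonempty $A\subset\mathcal X$ we obtain
$$\mu(S(A;\epsilon,\epsilon+h))\le C\,\frac h\epsilon\,(\epsilon+\operatorname{diam}A)^k.\tag{2.8}$$

**Step 2: Small and large scales.** Let $r$ range over the integer powers of $2$ below $R$, and put $T_r=\{t:r<\Delta(t)\le2r\}$. It suffices to bound $\sum_r r^s\mu(T_r)$. Fix a partition of $\mathbb R^s$ into a grid of congruent cubes of $\rho$-diameter one, and let $\mathcal Q_r$ be its dilation by $r$.

The scales $r<4h$ contribute at most $Ch^s\le Ch/\epsilon$, because $h\le\epsilon\le R$.

At most $Cr^{-s}$ cubes of $\mathcal Q_r$ meet $G_f$. For $r>\epsilon$, (2.5) and (2.8) therefore give $r^s\mu(T_r)\le Cr^kh/\epsilon$. These terms also sum to at most $Ch/\epsilon$.

**Step 3: The scales $4h\le r\le\epsilon$.** Let
$$Z_r=\{z\in\mathbb R^s:r/8\le\operatorname{dist}(z,G_f)\le r\}.$$
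Call $Q\in\mathcal Q_r$ *exposed* if it meets $G_f$ and its $r$-neighbourhood contains a ball of radius $r/8$ lying in $Z_r$. Let $n_r$ be the number of exposed cubes.

The $r$-neighbourhoods of the cubes have bounded overlap, so $n_rr^s\le C\lambda(Z_r)$. Each point belongs to at most four of the sets $Z_r$, and all these sets lie within distance $R$ of $\mathcal X\times\mathcal V$. Consequently,
$$\sum_r n_rr^s\le C.\tag{2.9}$$

Let $t\in T_r$. Choose $x\in B(t,\epsilon+h)$ such that $P=C_f(x)$ is at distance more than $r$ from $f_{(t,\epsilon)}$. We show that the cube containing $P$ is exposed.

Since $\|x-t\|>\epsilon\ge r$, there is a point $y$ on the segment from $x$ to $t$ with $\|y-x\|=r/2$. Put $P'=(y,f(x))\in\mathbb R^s$. Suppose that a graph point $C_f(x')$ were at distance less than $r/4$ from $P'$. Then
$$\|x'-t\|<\epsilon+h-\frac r2+\frac r4\le\epsilon\qquad\text{and}\qquad\rho(C_f(x'),P)<\frac{3r}4,$$
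contrary to the choice of $P$. Hence $r/4\le\operatorname{dist}(P',G_f)\le r/2$. The ball of radius $r/8$ about $P'$ thus lies in $Z_r$ and within distance $r$ of $P$, as required.

By (2.5), $T_r$ is covered by the shells of the exposed cubes. By (2.8), $\mu(T_r)\le Cn_rh/\epsilon$. Together with (2.9), this proves (2.7).

**Step 4: Conclusion.** Use Hölder's inequality if $p\le s$, and $\Delta\le R$ if $p>s$. In both cases (2.7) yields
$$\|\Delta_f(\cdot\,;\epsilon,\epsilon+h)\|_p\le C(h/\epsilon)^\alpha.\tag{2.10}$$
Then (2.3) gives (2.1). For (2.2), insert (2.10) in (2.6) and let $\delta\downarrow d_H(f,g)$. The remaining linear term is absorbed because $d_H\le R(d_H/R)^\alpha\le R(d_H/\epsilon)^\alpha$. ∎

### 2.3. Computation

The consistency result [5, Theorem 2] assumes that the discretized window distances converge uniformly in the centre. This can fail at a jump. Estimate (2.10) removes the need for that assumption and supplies a rate.

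Let $\mathcal X_n\subset\mathcal X$ be finite, and let $\pi:\mathcal X\to\mathcal X_n$ be Borel. Put $f^n_t=C_f(B(\pi(t),\epsilon)\cap\mathcal X_n)$, and let $d_n^{\epsilon,p}(f,g)$ be the $L_p$ norm of $t\mapsto d(f_t^n,g_t^n)$. Its $p$th power is a finite weighted sum involving only the sampled values.

**Corollary 2.3.** *Assume (H) and (E), and let $0<4\delta\le\epsilon\le\operatorname{diam}\mathcal X$. Suppose that $\sup_t\|t-\pi(t)\|$, $d_H(G_f,C_f(\mathcal X_n))$ and $d_H(G_g,C_g(\mathcal X_n))$ are at most $\delta$. Then*
$$|d_n^{\epsilon,p}(f,g)-d^{\epsilon,p}(f,g)|\le C(\delta/\epsilon)^\alpha.$$

*Proof.* Both $f_t^n$ and $f_{(t,\epsilon)}$ are contained in $f_{(t,\epsilon+\delta)}$. Every point of $f_{(t,\epsilon-2\delta)}$ belongs to $f_{(t,\epsilon)}$ and is within $\delta$ of $f_t^n$. Hence
$$d_H(f_t^n,f_{(t,\epsilon)})\le\delta+\Delta_f(t;\epsilon-2\delta,\epsilon+\delta).$$
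The same holds for $g$. The triangle inequality and (2.10) finish the proof. ∎

## 3. Examples

**The Hausdorff case.** Let $\mathcal X=[0,1]^k$ carry the maximum norm and Lebesgue measure, and let $\mathcal V$ be the closed Euclidean unit ball of $\mathbb R^m$. For all Borel $f,g$ and $0<\epsilon\le1$, Theorems 1(ii) and 2 give
$$
\epsilon^{k/p}\,d_H(f,g)\le d_H^{\epsilon,p}(f,g)\le C\big(d_H(f,g)/\epsilon\big)^{\alpha}.\tag{3.1}
$$
In particular, $d_H^{\epsilon,p}(f,g)=0$ exactly when the closed graphs coincide, and $d_H^{\epsilon,p}$ has the same Cauchy sequences as $d_H$. The left inequality is an equality when $g\equiv0$ and $f$ vanishes except at a corner of the cube.

**The Fréchet case.** Let $\mathcal X=[0,1]$ carry Lebesgue measure, and let $\mathcal V$ be any compact metric space. Following [5], we rescale each window to unit length.

**Definition 3.1.** For nondegenerate intervals $I=[a,b]$ and $J=[a',b']$, let
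$$
d_F(f|_I,g|_J)=\inf_\phi\sup_{x\in I}\rho\Big(\Big(\frac{x-a}{b-a},f(x)\Big),\Big(\frac{\phi(x)-a'}{b'-a'},g(\phi(x))\Big)\Big),
$$
where $\phi$ ranges over the increasing homeomorphisms $I\to J$.

This is a pseudometric, and on continuous functions it agrees with the distance of [5].

Let $o_f(x,u)=\operatorname{diam}f(B(x,u))$. Up to the normalization of $u$, the quantity $\tau_p(f,u)=\|o_f(\cdot,u)\|_p$ is the averaged modulus of [9]. For $\beta\ge1$, the $\beta$-variation of $f$ is the supremum of $(\sum_i d_{\mathcal V}(f(x_i),f(x_{i+1}))^\beta)^{1/\beta}$ over partitions of $[0,1]$.

**Theorem 3.** *Let $f,g$ be Borel and almost everywhere continuous, and let $0<4h<\epsilon\le1$.*

*(i) If $d_F(f,g)<h$, then $d_F^{\epsilon,p}(f,g)\le5h/\epsilon+2\tau_p(g,2h)$.*

*(ii) $\big|d_F^{\epsilon+h,p}(f,g)-d_F^{\epsilon,p}(f,g)\big|\le4h/\epsilon+2\tau_p(f,2h)+2\tau_p(g,2h)$.*

*(iii) $\big|d_F^{\epsilon,p}(f,g)-\|d_{\mathcal V}(f,g)\|_p\big|\le\tau_p(f,\epsilon)+\tau_p(g,\epsilon)$, and the same holds for $d_H^{\epsilon,p}$.*

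*Moreover, $\tau_p(f,u)\to0$ as $u\to0$. If $f$ has $\beta$-variation at most $V$, then $\tau_p(f,u)\le V(2u)^{1/\max\{p,\beta\}}$.*

*Proof.* Let $I=[a,b]$ have length at least $\epsilon$, and let $\phi:I\to J=[a',b']$ move no point by more than $h$. Put $w=(\phi(x)-a')/(b'-a')$. The point $a+w(b-a)$ is within $h$ of $\phi(x)$, hence within $2h$ of $x$. So the two time coordinates in Definition 3.1 differ by at most $2h/\epsilon$.

Given $J$ with $|a-a'|,|b-b'|\le h$, choose $\phi$ to be the identity on $[a+2h,b-2h]$ and affine on the two end pieces. This gives
$$
d_F(f|_I,f|_J)\le\frac{2h}\epsilon+\mathbb I_{\{a\ne a'\}}\,o_f(a,2h)+\mathbb I_{\{b\ne b'\}}\,o_f(b,2h).\tag{3.2}
$$
Fix $u>0$, and suppose that each of $t\pm u$ either lies outside $[0,1]$ or is a continuity point of $f$ and $g$. By (3.2), the map $t'\mapsto d_F(f_{(t',u)},g_{(t',u)})$ is continuous at $t$. It is therefore continuous almost everywhere, and measurable.

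For (ii), take $I=B(t,\epsilon)$ and $J=B(t,\epsilon+h)$. If $a\ne a'$, then $a=t-\epsilon$. If $b\ne b'$, then $b=t+\epsilon$. The right side of (3.2) thus has $L_p$ norm at most $2h/\epsilon+2\tau_p(f,2h)$, and (2.3) applies.

For (i), choose a homeomorphism $\phi$ of $[0,1]$ witnessing $d_F(f,g)<h$. Put $I=B(t,\epsilon)$ and $J=\phi(I)$. The first paragraph gives $d_F(f|_I,g|_J)\le2h/\epsilon+h$. Since $\phi$ fixes $0$ and $1$, an endpoint of $I$ that moves again equals $t\pm\epsilon$. Apply (3.2) to $g$ and use the triangle inequality.

For (iii), both window distances are at least $d_{\mathcal V}(f(t),g(t))-o_g(t,\epsilon)$. Both are at most
$$\sup_{x\in B(t,\epsilon)}d_{\mathcal V}(f(x),g(x))\le d_{\mathcal V}(f(t),g(t))+o_f(t,\epsilon)+o_g(t,\epsilon).$$

Bounded convergence gives $\tau_p(f,u)\to0$. Finally, the balls $B(x+2uj,u)$ have disjoint interiors, so
$$
\int_0^1o_f(x,u)^\beta dx=\int_0^{2u}\sum_{j\ge0:\,x+2uj\le1}o_f(x+2uj,u)^\beta\,dx\le2uV^\beta.
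$$
Use Hölder's inequality for $p\le\beta$, and $o_f\le V$ for $p>\beta$. ∎

## 4. Extremal examples

We return to $\mathcal X=[0,1]^k$ with the maximum norm and Lebesgue measure, and to the Euclidean unit ball $\mathcal V\subset\mathbb R^m$. For $k=1$, the continuous functions below belong to the setting of [5, Section 3].

**Theorem 4.** *Fix $0<\epsilon<1/2$ and $1\le p<\infty$. In each statement below, $c>0$ is independent of $h$, and $h>0$ is any sufficiently small number.*

*(i) Let $\alpha=1/\max\{p,k+m\}$. Over continuous $f,g:\mathcal X\to\mathcal V$ with $d_H(f,g)\le h$,*
$$\sup\big|d_H^{\epsilon+h,p}(f,g)-d_H^{\epsilon,p}(f,g)\big|\ge ch^\alpha\qquad\text{and}\qquad\sup d_H^{\epsilon,p}(f,g)\ge ch^\alpha.$$

*(ii) Let $k=m=1$, $\beta\ge1$ and $\max\{p,\beta\}>1$. Both bounds hold with $d_F$ in place of $d_H$ and with $\alpha=1/\max\{p,\beta\}$, over continuous functions of $\beta$-variation at most one.*

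*(iii) Without the restriction on the variation, both suprema in (ii) are at least $c$.*

Thus the exponent in Theorem 2 and the exponent given by Theorem 3(i)–(ii) are optimal. Part (iii) shows that Theorem 2 has no Fréchet analogue, even with a weaker modulus.

*Proof.* Both models below place features so that the two ends of a window meet them simultaneously at radius $\epsilon$, but never at radius $\epsilon+h$.

Put $\kappa=\min\{\epsilon,\frac12-\epsilon\}/(20\sqrt m)$. A *left slot* is an interval $[z,z+h]\subset[\frac12-\epsilon,\frac12-\epsilon+3\kappa]$ with $z\in\frac12-\epsilon+4h\mathbb Z$. A *right slot* is a left slot translated by $2\epsilon$. The distance from a point of a left slot to a point of a right slot lies in $2\epsilon+4h\mathbb Z+[-h,h]$. Therefore:

> (∗) No interval of length $2(\epsilon+h)$ has one endpoint in a left slot and the other in a right slot.

Each model consists of three pairs $(f_\ell,g_\ell)$. They carry the left features for $\ell=1$, the right features for $\ell=2$, and both for $\ell=3$. Put
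$$\Phi_\ell(u)=d^{u,p}(f_\ell,g_\ell)^p,\qquad\Lambda=\Phi_1+\Phi_2-\Phi_3.$$
For a suitable $\sigma$ we shall prove
$$
\Phi_\ell(\epsilon),\ \Phi_\ell(\epsilon+h)\le C\sigma^p,\qquad\Phi_1(\epsilon)\ge c\sigma^p,\qquad\Lambda(\epsilon)-\Lambda(\epsilon+h)\ge c\sigma^p.\tag{4.1}
$$
Then some $\Phi_\ell$ changes by at least $c\sigma^p/3$ between the two radii. Since $|x^p-y^p|\le p\max\{x,y\}^{p-1}|x-y|$, its profile changes by at least $c'\sigma$. Hence (4.1) bounds both suprema below by a multiple of $\sigma$.

**Model 1 (Nested spikes, Hausdorff distance).** Let $s=k+m$, and let $n\ge1$ be an integer with $4hn^s\le\kappa$. Put
$$r=\kappa/n,\qquad M=n^m,\qquad L=\lceil r/(2h)\rceil.$$
Then $4hn^{s-1}\le r$ and $2r\le4hL\le3r$.

Traverse the grid $r\{0,\dots,n\}^m$ back and forth to obtain distinct points $v_0=0,v_1,\dots,v_M$, with consecutive points adjacent. Let $\Gamma_j$ be the polygonal path through $v_0,\dots,v_j$. A grid point is at distance at least $r$ from every grid edge not containing it. Hence
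$$\operatorname{dist}(v_j,\Gamma_{j-1})\ge r.\tag{4.2}$$
All points of these paths have norm at most $\epsilon/20$.

Fix a bijection $\iota:\{0,\dots,n-1\}^{k-1}\to\{0,\dots,n^{k-1}-1\}$. For $0\le i<n$, $y\in\{0,\dots,n-1\}^{k-1}$ and $1\le j\le M$, define the *left site*
$$
z(i,y,j)=\Big(\tfrac12-\epsilon+4h\big(iL+M\iota(y)+j\big),\ \big(\tfrac12,\dots,\tfrac12\big)+ry\Big).
$$
For $k=1$, omit the second component and take $\iota=0$. The first coordinates of these $n^s$ sites are the left endpoints of distinct left slots. Sites with the same $(i,y)$ form a *cluster*. Different clusters are at distance at least $r$.

Let $e_1$ be the first coordinate vector. To $z=z(i,y,j)$ attach the left spike $\{z\}\times\Gamma_{M+1-j}$ and the right spike $\{z+2\epsilon e_1\}\times\Gamma_j$. Let $E_\ell$ be the union of the base $\mathcal X\times\{0\}$ with the left spikes ($\ell=1$), the right spikes ($\ell=2$), or all spikes ($\ell=3$). Obtain $E'_\ell$ by translating these spikes by $he_1$.

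Let $D_\ell(t,u)$ be the Hausdorff distance between the parts of $E_\ell$ and $E'_\ell$ above $B(t,u)$. We first estimate $\Phi_\ell(u)=\int D_\ell(t,u)^pdt$ for these sets, and then pass to functions.

Every point of a spike is closer to the base point below it than to any spike on the other side. Thus $D_3=\max\{D_1,D_2\}$, and
$$\Lambda(u)=\int\min\{D_1(t,u),D_2(t,u)\}^p\,dt.$$

We have $D_1(t,u)\le h$ unless the window contains exactly one of a left site and its translate by $he_1$. In that case one of $t_1\pm u$ lies in a left slot. The analogous statement holds for $D_2$ and the right slots. By (∗),
$$\Lambda(\epsilon+h)\le h^p.$$

Now let $z=z(i,y,j)$. Suppose that $t_1-\epsilon\in(z_1,z_1+h)$ and that all other coordinates of $t$ are within $\epsilon/2$ of $\frac12$. Above $B(t,\epsilon)$, the set $E'_1$ contains the tip $(z+he_1,v_{M+1-j})$. The spikes of $E_1$ from the same cluster that lie above this window have indices greater than $j$. Their values, like that of the base, belong to $\Gamma_{M-j}$. All other clusters are at horizontal distance at least $r-h$ from the tip. By (4.2), $D_1(t,\epsilon)\ge r/2$.

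Above the same window, $E_2$ contains the tip $(z+2\epsilon e_1,v_j)$. From that cluster, $E'_2$ contributes only spikes with indices less than $j$, whose values belong to $\Gamma_{j-1}$. So $D_2(t,\epsilon)\ge r/2$ as well. Summing over the sites gives
$$\Phi_1(\epsilon)\ge\Lambda(\epsilon)\ge(r/2)^p\,n^s\,h\,\epsilon^{k-1}.$$

Take $n=1$ if $p\ge s$, and $n=\lfloor(\kappa/(4h))^{1/s}\rfloor$ if $p<s$. In both cases the last bound is at least $ch^{\alpha p}$. Since $\alpha\le\frac12$, the term $h^p$ is negligible. The two lower bounds in (4.1) therefore hold with $\sigma=h^\alpha$.

It remains to replace the sets by graphs. For each spike $\{z\}\times\Gamma$ of $E_\ell$, let $\gamma_z:[0,1]\to\Gamma$ traverse $\Gamma$ starting from $0$. For small $\eta>0$, put $f_\ell(x)=\gamma_z(1-\|x-z\|/\eta)$ on $B(z,\eta)$, and put $f_\ell=0$ elsewhere in $\mathbb R^k$. Let $g_\ell=f_\ell(\cdot-he_1)$. These functions are continuous, and $d_H(f_\ell,g_\ell)\le h$ on $\mathcal X$.

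Fix $u\in\{\epsilon,\epsilon+h\}$. For almost every $t$, no spike of $E_\ell$ or $E'_\ell$ lies above the boundary of $B(t,u)$. For such $t$, the restricted graphs converge in $d_H$ to the corresponding parts of $E_\ell$ and $E'_\ell$ as $\eta\to0$. By bounded convergence, the lower bounds in (4.1) persist for small $\eta$, with $c$ halved. The upper bounds follow from (2.2). This proves (i).

**Model 2 (Shifted square waves, Fréchet distance).** Let $n\ge1$ satisfy $8nh\le\kappa$, and let $0<r\le1$. Choose $0<\eta<h$ with $n\eta\le h^p$. Put
$$Y_1=\{\tfrac12-\epsilon+4hj:1\le j\le2n\},\qquad Y_2=Y_1+2\epsilon,\qquad Y_3=Y_1\cup Y_2.$$
Let $f_\ell$ start at zero and move linearly between $0$ and $r$ on each ramp $[z,z+\eta]$, $z\in Y_\ell$, alternately up and down. Off the ramps it is locally constant. Let $g_\ell=f_\ell(\cdot-h)$. Both functions have range $[0,r]$ and total variation at most $4nr$. Their $\beta$-variation is therefore at most $(4n)^{1/\beta}r$.

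If an endpoint of a window $I$ lies in $Y_\ell+[\eta,h]$, the two functions differ by $r$ there. Every reparametrization fixes that endpoint, and $|f_\ell-g_\ell|\le r$ everywhere. So the window distance equals $r$.

Suppose instead that neither endpoint lies in $Y_\ell+[0,h+\eta]$. Then the ramps of $g_\ell$ in $I$ are exactly the translates of the ramps of $f_\ell$ in $I$. Let $\phi:I\to I$ equal $x+h$ on the convex hull of the latter ramps, and be affine on the two remaining pieces. If there are no ramps in $I$, let $\phi$ be the identity. Then $f_\ell=g_\ell\circ\phi$ on $I$, so the window distance is at most $h/\lambda(I)$. In particular, $d_F(f_\ell,g_\ell)\le h$.

Let $W_\ell(u)$ be the set of $t\in[0,1]$ for which $t-u$ or $t+u$ lies in $Y_\ell+[0,h]$. For $u\in\{\epsilon,\epsilon+h\}$, the two cases above give
$$\Phi_\ell(u)=r^p\lambda(W_\ell(u))+O(h^p),\qquad\lambda(W_\ell(u))\le8nh.$$
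Since $W_3=W_1\cup W_2$,
$$\Lambda(u)=r^p\lambda\big(W_1(u)\cap W_2(u)\big)+O(h^p).$$
The intersection has measure $2nh$ for $u=\epsilon$. By (∗), it is empty for $u=\epsilon+h$. Hence (4.1) holds with $\sigma=r(nh)^{1/p}$, provided that $h=o(\sigma)$.

For (ii), put $r=(4n)^{-1/\beta}$. Take $n=1$ if $p\ge\beta$, and $n=\lfloor\kappa/(8h)\rfloor$ if $p<\beta$. Then $\sigma$ has order $h^{1/\max\{p,\beta\}}$, and $h=o(\sigma)$. For (iii), take $r=1$ and $n=\lfloor\kappa/(8h)\rfloor$, so that $\sigma$ has order one. ∎

## 5. Discussion

Integration over the centre makes windowed Hausdorff distances regular, however irregular the data are. One consequence of (2.1) is that a geometric grid of radii with ratio $1+c\,\eta^{\max\{p,k+m\}}$ determines every profile to accuracy $\eta$ on the range it covers. By Theorem 4(iii), the corresponding modulus for Fréchet profiles must depend on the oscillation of the data.

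Helander et al. [5] also raise the question of deriving small ball probabilities for $d^{\epsilon,p}$ from those for $d$. In the setting of (3.1), every random function $X$ with values in $\mathcal V$ satisfies
$$
\mathsf P\big(d_H(X,f)\le\epsilon\,(u/C)^{1/\alpha}\big)\le\mathsf P\big(d_H^{\epsilon,p}(X,f)\le u\big)\le\mathsf P\big(d_H(X,f)\le\epsilon^{-k/p}u\big),
$$
whenever these events are measurable. Particular processes may admit closer comparisons.

Some questions remain open. Our lower bounds concern a fixed radius, and we do not claim that the dependence on $\epsilon$ in Theorem 2 is optimal. For $k\ge2$ the upper bounds hold for every norm, whereas the examples use the flat faces of cubic windows. Euclidean windows might allow a larger exponent in (2.1). Finally, we do not know whether Fréchet profiles remain continuous without almost everywhere continuity of the functions.
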